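# When can the penalty term be dropped from the descent method for the second-order cone complementarity problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free descent method of Chen and Pan for the second-order cone complementarity problem (SOCCP) minimizes the Fischer–Burmeister merit function plus a penalty term, whose purpose is to make level sets bounded. We determine when this term is needed for a monotone affine mapping $F(\zeta)=M\zeta+q$, over any product of second-order cones. If $M$ annihilates every solution of the homogeneous problem, then for every strictly feasible $q$ and every starting point the unpenalized iterates are bounded and accumulate only at solutions. Otherwise, for every $q$, they escape to infinity from a nonempty open set of starting points, with merit values bounded away from zero. For cocoercive mappings we prove, with no feasibility assumption, that the unpenalized method drives the merit function to its infimum, and that the Fischer–Burmeister residual converges either to zero or to a certificate of infeasibility. The same holds for the penalized method, with the usual penalties, when $F$ is affine and $M$ is symmetric positive semidefinite.

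*MSC:* 90C33; 65K05

*Keywords:* Second-order cone; Complementarity; Merit function; Descent method; Infeasibility certificate

## 1. Introduction

Given a mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0,\tag{1}$$
where
$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^{l}:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid \|x_2\|\le x_1\}.\tag{2}$$
When all $n_i=1$, this is the nonlinear complementarity problem (NCP). The problem is *feasible* if $\zeta,F(\zeta)\in\mathcal K$ for some $\zeta$, and *strictly feasible* if both can be taken in $\operatorname{int}\mathcal K$.

The merit function approach to (1) starts from the Fischer–Burmeister (FB) functions
$$\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y,\qquad \psi_{\rm FB}(x,y):=\tfrac12\|\phi_{\rm FB}(x,y)\|^2,\tag{3}$$
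with squares and roots taken in the Jordan algebra of $\mathcal K$. Chen and Tseng [6] studied the two merit functions
$$f_{\rm FB}(\zeta):=\psi_{\rm FB}(F(\zeta),\zeta),\qquad f_{\rm YF}(\zeta):=f_{\rm FB}(\zeta)+\psi_0(\langle F(\zeta),\zeta\rangle).\tag{4}$$
The penalty $\psi_0$, taken from Yamashita and Fukushima [20], is continuously differentiable and satisfies
$$\psi_0(t)=0\quad(t\le0),\qquad \psi_0'(t)>0\quad(t>0).\tag{5}$$

Descent methods for these functions that need no derivative of $F$ go back to Geiger and Kanzow [11] for the NCP; see also [16], and [20] for the semidefinite case. Chen and Pan [4] adapted the method of [20] to the SOCCP, and a variant with a different search direction was analyzed in [14]. The usual way to obtain accumulation points is to bound the level sets, by strong monotonicity, by an $R_0$-type condition, or by the penalty together with strict feasibility. Chen and Pan state that their algorithm does not work for $f_{\rm FB}$, because its level sets can be unbounded.

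An unbounded level set, however, need not be followed to infinity by the iterates. This leads to the question of the present paper: *for which problems does the algorithm actually need $\psi_0$?*

Let $F(\zeta)=M\zeta+q$ with $M$ positive semidefinite, not necessarily symmetric, and let
$$\mathcal S:=\{u\in\mathcal K\mid Mu\in\mathcal K,\ \langle u,Mu\rangle=0\}.\tag{6}$$
All level sets of $f_{\rm FB}$ are bounded exactly when $\mathcal S=\{0\}$. We show that the unpenalized algorithm is governed by the weaker condition
$$M\mathcal S=\{0\}.$$
If it holds, the algorithm solves every strictly feasible instance from every starting point. If it fails, the algorithm diverges from a nonempty open set of starting points, whatever $q$ and the line search parameters are (Proposition 4.1). The positive half extends to monotone Lipschitz mappings (Proposition 3.1).

Every symmetric positive semidefinite $M$ satisfies the condition, and hence so does every test matrix in [4]. For these matrices, and more generally for cocoercive $F$, we remove feasibility assumptions altogether. The vector $\phi_{\rm FB}(F(\zeta^k),\zeta^k)$ converges to the least-norm element of $\operatorname{cl}(\mathcal K-F(\mathbb R^n))$, which is either zero or a certificate of infeasibility (Proposition 3.2). For symmetric monotone affine problems, the original algorithm of [4] behaves in the same way with the penalties used in [4,20] (Proposition 4.2).

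Unbounded minimizing and stationary sequences of merit functions were studied by Fukushima and Pang [10]. Least-norm limits are classical for nonexpansive iterations [15], and they underlie infeasibility detection by splitting methods [1,12]; see also [13] for certificates obtained from a homogeneous embedding. Those results rest on nonexpansiveness, which is not available for the present iteration. Our substitute is Lemma 2.2(e).

Throughout, $x_{[i]}$ is the $i$th block of $x$ in the decomposition (2), and $\operatorname{ri}$ denotes relative interior. The letter $C$ denotes a positive constant that may change from line to line.

## 2. Preliminaries

On each block the Jordan product is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$, the identity is $(1,0)$, and the spectral values are $\lambda_1(x)=x_1-\|x_2\|$ and $\lambda_2(x)=x_1+\|x_2\|$. Let $e$ be the identity of $\mathbb R^n$, and put $L_xy:=x\circ y$ and $Q_x:=2L_x^2-L_{x^2}$. We use the following standard facts [8,9].

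- $L_x$ is symmetric, $Q_x\mathcal K\subseteq\mathcal K$, and $Q_{e+x}=I+2L_x+Q_x$.
- $\mathcal K$ is self-dual, and $\|x\|\le\sqrt2\langle e,x\rangle$ for $x\in\mathcal K$. Orthogonal elements of $\mathcal K$ have zero Jordan product.
- If $x\in\operatorname{int}\mathcal K^l$, then $\|L_x^{-1}\|=1/\lambda_1(x)$.
- If $z\in\mathcal K$ and $z^2-x^2\in\mathcal K$, then $z\pm x\in\mathcal K$.

With a pair $(x,y)$ we associate
$$\begin{gathered}z:=(x^2+y^2)^{1/2},\qquad \phi:=\phi_{\rm FB}(x,y),\qquad a:=z-x=y+\phi,\qquad b:=z-y=x+\phi,\\ d:=-\nabla_x\psi_{\rm FB}(x,y),\qquad D:=\langle\nabla_x\psi_{\rm FB}(x,y),\nabla_y\psi_{\rm FB}(x,y)\rangle.\end{gathered}\tag{7}$$

**Lemma 2.1.** *The function $\phi_{\rm FB}$ is positively homogeneous, vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$ [9], and is globally Lipschitz [18]. The function $\psi_{\rm FB}$ is continuously differentiable [6], with a globally Lipschitz gradient [5]. If $z\in\operatorname{int}\mathcal K$, then [6]*
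$$d=a\circ w,\qquad \nabla_y\psi_{\rm FB}(x,y)=-b\circ w,\qquad\text{where } w:=L_z^{-1}\phi.\tag{8}$$

The next lemma collects the estimates we need. The sign of $D$ is known from [6], and inequality (9) below follows Tseng's computation for symmetric matrices [19].

**Lemma 2.2.** *There is a constant $C$, depending only on $\mathcal K$, such that the following hold for all $(x,y)$.*

(a) *$a,b\in\mathcal K$, $a\circ b=\frac12\phi^2$, and $\|\nabla\psi_{\rm FB}(x,y)\|\le C\|\phi\|$.*

(b) *$D\ge0$ and $\|\phi\|^2\le2\|(x,y)\|\sqrt D$.*

(c) *$|\langle x,d\rangle|\le C\|\phi\|^2$ and $\|\phi\|^2+\langle x,d\rangle\le(2\|x\|+\|\phi\|)\sqrt D$.*

(d) *$\|d\|^2\le\langle d,\phi\rangle+2\|d\|\sqrt D$.*

(e) *$x+d=s+\hat s$, where $s\in\mathcal K$, $\|\hat s\|\le C\sqrt D$, and $\langle a,s\rangle+|\langle a,\hat s\rangle|\le C\|\phi\|^2$.*

**Proof.** Pairs with $z\in\operatorname{int}\mathcal K$ are dense, so it suffices to treat them; in (e) one then passes to a convergent subsequence of decompositions. At such a pair the partial Jacobians of $\phi_{\rm FB}$ are $-L_z^{-1}L_a$ and $-L_z^{-1}L_b$, which are uniformly bounded by Lemma 2.1. This gives the gradient bound in (a). Since $\phi=a+b-z$, it also shows that $w=L_z^{-1}(L_a+L_b)e-e$ is uniformly bounded. The rest of (a) follows from $z^2=x^2+y^2$.

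On one block, expansion gives
$$\langle\phi^2,w^2\rangle-\|\phi\circ w\|^2=\|\phi_2\|^2\|w_2\|^2-\langle\phi_2,w_2\rangle^2\ge0.$$
Therefore
$$D=\langle a,L_w^2b\rangle=\tfrac12\langle a,Q_wb\rangle+\tfrac14\langle\phi^2,w^2\rangle\ge\tfrac12\langle a,Q_wb\rangle+\tfrac14\|\phi\circ w\|^2,\tag{9}$$
and both terms on the right are nonnegative. Now (b) follows from $\|\phi\|^2=\langle z,\phi\circ w\rangle$ and $\|z\|=\|(x,y)\|$.

Since $x\circ a=(b-\phi)\circ a=\phi\circ(\frac12\phi-a)$, we have
$$\langle x,d\rangle=\tfrac12\langle\phi,\phi\circ w\rangle-\langle\phi,d\rangle=\langle x+\tfrac12\phi,\phi\circ w\rangle-\|\phi\|^2,$$
which proves (c). Part (d) follows on taking the inner product of $d+b\circ w=\phi+\phi\circ w$ with $d$.

For (e), note that $x+d=b-x\circ w=b-b\circ w+\phi\circ w$. So we may take
$$s:=Q_{e-w/2}\,b\in\mathcal K,\qquad \hat s:=\phi\circ w-\tfrac14Q_wb.$$
Because $2z-b=z+y\in\mathcal K$,
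$$\|Q_wb\|\le\sqrt2\langle w^2,b\rangle\le2\sqrt2\langle w^2,z\rangle=2\sqrt2\langle e,\phi\circ w\rangle.$$
Thus $\|\hat s\|\le C\sqrt D$. Finally,
$$\langle a,s\rangle=\tfrac12\|\phi\|^2-\tfrac12\langle\phi,\phi\circ w\rangle+\tfrac14\langle a,Q_wb\rangle,\qquad \langle a,\hat s\rangle=\langle\phi,d\rangle-\tfrac14\langle a,Q_wb\rangle,$$
and $0\le\langle a,Q_wb\rangle\le2D\le C\|\phi\|^2$. □

We next examine a single block in which $b$ is large. If $b_2\ne0$, put $\omega:=b_2/\|b_2\|$, and for $g=(g_1,g_2)$ write
$$g^\pm:=g_1\pm\langle g_2,\omega\rangle,\qquad g^\perp:=g_2-\langle g_2,\omega\rangle\omega.$$
Then $b^\perp=0$, $g^\pm\ge0$ for $g\in\mathcal K^l$, and
$$\begin{gathered}(g\circ h)^\pm=g^\pm h^\pm+\langle g^\perp,h^\perp\rangle,\qquad (g\circ h)^\perp=g_1h^\perp+h_1g^\perp,\\ \langle g,h\rangle=\tfrac12(g^+h^++g^-h^-)+\langle g^\perp,h^\perp\rangle.\end{gathered}\tag{10}$$

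**Lemma 2.3.** *Let $\mathcal K=\mathcal K^l$ and $B\ge1$. There are constants $C,r_*$ such that the following hold whenever $r\ge r_*$, $\|\phi\|\le B$ and $\|(x,y)\|\le Br$.*

(a) *If $\lambda_1(b)\ge r/B$, then $\|a\|\le C/r$ and $\|d\|\le C/r^2$.*

(b) *If $\|b_2\|\ge r/B$, then $|a^+|\le C/r$, $|d^+|\le C/r^2$, $\|y^\perp\|\le C$, and*
$$\|d^\perp\|\le C(1+a_1)/r,\qquad (1+a_1)\|y^\perp\|^2\le C(1+rD).$$

**Proof.** (a) We have $a=\frac12L_b^{-1}\phi^2=O(1/r)$. For large $r$, the vector $z=a+b-\phi$ satisfies $\lambda_1(z)\ge r/(2B)$. Hence $w=O(1/r)$ and $d=a\circ w=O(1/r^2)$.

(b) After enlarging $B$, we may assume by density that $z\in\operatorname{int}\mathcal K^l$. The numbers $b_1,b^+,z_1,z^+$ are all bounded above and below by positive multiples of $r$. Applying (10) to $a\circ b=\frac12\phi^2$ gives $a^+,a^\perp=O(1/r)$. Hence $z^\perp=y^\perp=a^\perp-\phi^\perp=O(1)$. Applying (10) to $z\circ w=\phi$ gives
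$$z_1w^\perp=a^\perp-(1+w_1)y^\perp,\qquad z^+w^+=\phi^+-\langle y^\perp,w^\perp\rangle.\tag{11}$$
As $w$ is bounded, $w^\perp,w^+=O(1/r)$. The bounds on $d^+=a^+w^++\langle a^\perp,w^\perp\rangle$ and $d^\perp=a_1w^\perp+w_1a^\perp$ follow. Moreover,
$$D=\tfrac12d^+b^+w^++\tfrac12\big(a^-w^-+\langle a^\perp,w^\perp\rangle\big)b^-w^-+b_1\langle d^\perp,w^\perp\rangle\ge a_1b_1\|w^\perp\|^2-C/r.$$
Since $2z^2-(x+y)^2=(x-y)^2$, we have $a+b-(2-\sqrt2)z\in\mathcal K^l$. Thus $1+w_1=\langle z^{-1},a+b\rangle\ge2-\sqrt2$. By (11), $\|y^\perp\|\le C(r\|w^\perp\|+1/r)$. Together with $a_1\le Cr$ and the lower bound on $D$, this gives the last estimate. □

We close this section with the properties of the homogeneous problem.

**Lemma 2.4.** *Let $M$ be positive semidefinite. Then $\mathcal S$ is a closed convex cone, and $M^Tu=-Mu$ and $\langle u',Mu\rangle=0$ for all $u,u'\in\mathcal S$. On every closed ball there are $C>0$ and $\gamma\in(0,1]$ such that*
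$$\operatorname{dist}(\xi,\mathcal S)\le C\|\phi_{\rm FB}(M\xi,\xi)\|^\gamma.\tag{12}$$

**Proof.** The equation $\langle u,Mu\rangle=0$ is equivalent to $(M+M^T)u=0$. This gives convexity, and also $0\le\langle u',Mu\rangle=-\langle Mu',u\rangle\le0$. Inequality (12) is the Łojasiewicz inequality for two continuous semialgebraic functions with the same zeros on a compact semialgebraic set [3, Corollary 2.6.7]. □

## 3. Main results

In this section we analyze the unpenalized method for nonlinear mappings. We first recall the algorithm of [4].

**Algorithm 3.1.**

(Step 0) Choose $\zeta^0\in\mathbb R^n$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Set $k:=0$.

(Step 1) Put $\tilde d^k:=-\nabla_x\psi_{\rm FB}(F(\zeta^k),\zeta^k)-\psi_0'(\langle F(\zeta^k),\zeta^k\rangle)\zeta^k$.

(Step 2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$f_{\rm YF}(\zeta^k+t\tilde d^k)\le(1-\sigma t^2)f_{\rm YF}(\zeta^k).\tag{13}$$

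(Step 3) Set $\zeta^{k+1}:=\zeta^k+t_k\tilde d^k$, increase $k$ by one, and return to Step 1.

We omit the stopping test, so a sequence that reaches a solution stays there. We call this the *YF method* when $\psi_0$ satisfies (5), and the *FB method* when $\psi_0\equiv0$. We write $x^k:=F(\zeta^k)$ and $T_k:=\sum_{j<k}t_j$, and denote by $\phi^k,a^k,b^k,d^k,D_k$ the quantities (7) at $(x^k,\zeta^k)$. By (13) and Lemma 2.2(a), the sequences $\phi^k$, $d^k$ and $D_k$ are bounded.

**Lemma 3.1.** *Let $F$ be monotone and globally Lipschitz. Then the FB method is well defined, and*
$$\sum_{k}\Big(t_kD_k+\langle d^k,x^{k+1}-x^k\rangle+t_k^2\|\phi^k\|^2\Big)\le Cf_{\rm FB}(\zeta^0),\tag{14}$$
*where all terms are nonnegative and $C$ does not depend on $\zeta^0$. If $\{\zeta^k\}$ is bounded, then $\phi^k\to0$. If $\phi^k\not\to0$, then $t_k\to0$ and $T_k\to\infty$.*

**Proof.** Write $f_k:=f_{\rm FB}(\zeta^k)$. Since $F$ and $\nabla\psi_{\rm FB}$ are Lipschitz and $\|d^k\|^2\le Cf_k$, for $t>0$ we have
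$$f_{\rm FB}(\zeta^k+td^k)\le f_k-\langle d^k,F(\zeta^k+td^k)-x^k\rangle-tD_k+C_1t^2f_k,\tag{15}$$
with $C_1$ independent of $\zeta^k$. The inner product is nonnegative by monotonicity. If $f_k>0$, then $D_k>0$ by Lemma 2.2(b), and the line search ends with
$$t_k\ge\min\{1,\ \beta D_k/((C_1+\sigma)f_k)\}.$$
By (13), $\sigma\sum t_k^2f_k\le f_0$. Summing (15) at $t=t_k$ gives (14).

Suppose that $\lim f_k>0$. Then $\sum t_k^2<\infty$. If $\{\zeta^k\}$ were bounded, Lemma 2.2(b) would bound $D_k$, and hence $t_k$, away from zero. So $\{\zeta^k\}$ is unbounded, which forces $T_k\to\infty$. □

The following condition allows unbounded level sets, provided that $F$ grows sublinearly on them.

**Definition 3.1.** The mapping $F$ satisfies *Condition (K)* if $F(\xi^k)/\|\xi^k\|\to0$ whenever $\|\xi^k\|\to\infty$ and $\{f_{\rm FB}(\xi^k)\}$ is bounded.

**Proposition 3.1.** *Suppose that $F$ is monotone and globally Lipschitz, that it satisfies Condition (K), and that (1) is strictly feasible. Then every sequence generated by the FB method is bounded, and all its accumulation points solve (1).*

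**Proof.** Lemma 2.2(e) gives $\langle a^k,d^k\rangle\le C-\langle a^k,x^k\rangle$. Hence, for any $\bar\zeta$ and $\bar x=F(\bar\zeta)$,
$$\langle a^k,d^k\rangle\le C-\langle a^k,\bar x\rangle-\langle\zeta^k-\bar\zeta,x^k-\bar x\rangle+\|\bar\zeta+\phi^k\|\,\|x^k-\bar x\|.\tag{16}$$
Choose $\bar\zeta$ with $\bar x\in\operatorname{int}\mathcal K$, so that $\langle a^k,\bar x\rangle\ge c_0\|a^k\|$ for some $c_0>0$. Since $a^k-\zeta^k$ and $d^k$ are bounded, (16) and monotonicity give
$$\|\zeta^{k+1}\|^2\le\|\zeta^k\|^2+2t_k\big(C+C\|x^k\|-c_0\|\zeta^k\|\big).$$
By Condition (K), the bracket is negative when $\|\zeta^k\|$ exceeds a fixed radius. The steps have bounded length, so $\{\zeta^k\}$ is bounded. Lemma 3.1 completes the proof. □

Recall that $F$ is *cocoercive* if, for some $\mu>0$,
$$\langle F(\zeta)-F(\xi),\zeta-\xi\rangle\ge\mu\|F(\zeta)-F(\xi)\|^2\qquad\forall\zeta,\xi\in\mathbb R^n.$$
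Lipschitz gradients of convex functions are cocoercive [2, Chapter 18]. A cocoercive mapping is monotone and Lipschitz. It also satisfies Condition (K), because on a level set $\langle F(\zeta),\zeta\rangle=\langle b-\phi,a-\phi\rangle\le C(1+\|\zeta\|)$, and hence $\|F(\zeta)\|^2\le C(1+\|\zeta\|)$.

The range of a continuous monotone mapping has convex closure [17, Theorem 12.41]. So $\operatorname{cl}(\mathcal K-F(\mathbb R^n))$ has a unique element of least norm, which we call $v$. This set contains every residual $\phi=b-F(\zeta)$. The projection inequality therefore gives
$$v\in\mathcal K,\qquad \langle v,F(\zeta)\rangle\le-\|v\|^2,\qquad \|\phi_{\rm FB}(F(\zeta),\zeta)-v\|^2\le2f_{\rm FB}(\zeta)-\|v\|^2\tag{17}$$
for all $\zeta$. In particular, $v=0$ if (1) is feasible, and a nonzero $v$ certifies infeasibility.

**Proposition 3.2.** *Let $F$ be cocoercive. For every starting point, the FB method satisfies*
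$$\phi^k\to v,\qquad f_{\rm FB}(\zeta^k)\to\inf f_{\rm FB}=\tfrac12\|v\|^2.$$
*If $v\ne0$, then also $T_k\to\infty$ and $\zeta^k/T_k\to v$.*

**Proof.** Let $\rho:=\lim\|\phi^k\|$. By (17), the first assertion amounts to $\rho\le\|v\|$. We may assume $\rho>0$, so that $t_k\to0$ and $T_k\to\infty$.

Regard $x,\phi,a,b,d,D$, and the vectors $s,\hat s$ of Lemma 2.2(e), as step functions of $t\ge0$ that take their $k$th values on $[T_k,T_{k+1})$. Let $Y$ and $X$ be the piecewise linear functions with $Y(T_k)=\zeta^k$ and $X(T_k)=x^k$. Then $Y'=d$ almost everywhere, $Y-a$ is bounded, and $X-x\to0$. Cocoercivity gives $\mu\|x^{k+1}-x^k\|^2/t_k\le\langle d^k,x^{k+1}-x^k\rangle$. By (14) and the Cauchy–Schwarz inequality,
$$\int_0^\infty\big(\|X'\|^2+D\big)\,dt<\infty,\qquad \|x(t)\|=o(\sqrt t).\tag{18}$$
We proceed in four steps.

(i) We first bound the average speed. Take any $\bar v=\bar b-F(\bar\zeta)$ with $\bar b\in\mathcal K$. By cocoercivity, the sum of the last two terms in (16) is bounded above. Also $-\langle a,F(\bar\zeta)\rangle\le\langle a,\bar v\rangle$. Hence $\langle Y,Y'\rangle\le\|\bar v\|\|Y\|+\bar C$ for some constant $\bar C$. For every $N>0$, the derivative of $(\|Y\|^2+N^2)^{1/2}$ is then at most $\|\bar v\|+\bar C/N$. Integrating, and letting $N\to\infty$ and then $\bar v\to v$, we obtain
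$$\limsup_{t\to\infty}\|Y(t)\|/t\le\|v\|.\tag{19}$$

(ii) Next we compare the path with a shift of itself, as one does for contraction semigroups. Fix $\tau>0$, mark values at time $t+\tau$ by a star, and put $Z:=Y^*-Y$. By Lemma 2.2(e) and cocoercivity,
$$\begin{aligned}\langle a^*-a,s^*-s\rangle&\le\langle a^*,s^*\rangle+\langle a,s\rangle\le C,\\ -\langle a^*-a,x^*-x\rangle&\le-\mu\|x^*-x\|^2+\|\phi^*-\phi\|\|x^*-x\|\le C.\end{aligned}$$
Since $d=s-x+\hat s$ and $Z-(a^*-a)$ is bounded,
$$\langle Z,Z'\rangle\le C+C(1+\|Z\|)\big(\sqrt D+\sqrt{D^*}\big).$$
For $T\ge1$, the derivative of $(\|Z\|^2+T)^{1/2}$ is thus at most $C(T^{-1/2}+\sqrt D+\sqrt{D^*})$. Using (18), we find
$$\|Z(t)\|\le\|Y(\tau)-Y(0)\|+C\sqrt T\qquad(0\le t\le2T),\tag{20}$$
with $C$ independent of $\tau$ and $T$.

(iii) Fix $A>0$, set $\tau:=A\sqrt T$, and let $T\to\infty$. The interval $[T,2T]$ contains $\lfloor\tau/A^2\rfloor$ nonoverlapping intervals of length $\tau$. By (18), one of them, say $J=[t,t+\tau]$, satisfies $\int_J(\|X'\|^2+D)=o(1/\tau)$. Consequently $\int_J\sqrt D=o(1)$, and the oscillation of $x$ on $J$ is $o(1)$. Also $\sup_J\|x\|=o(\tau)$. Integrating the second inequality of Lemma 2.2(c) over $J$ gives
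$$\rho^2\tau\le-\langle x(t),Z(t)\rangle+o(\tau).$$
At time $t$ we have $x=b-\phi$ and $Z=a^*-a+O(1)$. Since $\langle b,a^*\rangle\ge0$,
$$-\langle x,Z\rangle\le\|\phi\|\|Z\|+\langle b,a\rangle+C\|b\|=\|\phi\|\|Z\|+o(\tau).$$
Dividing by $\tau$ and using (19) and (20), we get $\rho^2\le\rho(\|v\|+C/A)$. As $A$ is arbitrary, $\rho\le\|v\|$.

(iv) Finally, (17) and Lemma 2.2(e) give $\langle v,d\rangle\ge\|v\|^2-C\sqrt D$. Thus $\liminf\langle v,Y(t)\rangle/t\ge\|v\|^2$. Together with (19), this yields $Y(t)/t\to v$. □

## 4. The affine SOCCP

In this section $F(\zeta)=M\zeta+q$, with $M$ positive semidefinite. By Lemma 2.1, $f_{\rm FB}$ is bounded on $\mathcal S$. Conversely, if $\|\xi^k\|\to\infty$ within a level set, then every accumulation point of $\xi^k/\|\xi^k\|$ lies in $\mathcal S$. Hence all level sets are bounded if and only if $\mathcal S=\{0\}$, and Condition (K) holds if and only if $M\mathcal S=\{0\}$. We now show that the latter condition cannot be weakened.

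**Proposition 4.1.** *Let $M$ be positive semidefinite, and fix $\sigma$ and $\beta$.*

(a) *If $M\mathcal S=\{0\}$ and (1) is strictly feasible, then every sequence generated by the FB method is bounded, and all its accumulation points solve (1).*

(b) *If $M\mathcal S\ne\{0\}$, then for every $q$ there is a nonempty open set of starting points from which the FB method satisfies $\|\zeta^k\|\to\infty$ and $\lim f_{\rm FB}(\zeta^k)>0$.*

Part (a) is a case of Proposition 3.1. The idea for (b) is that, far out along a ray of $\mathcal S$, some components of $F$ are so large that the corresponding components of $\zeta$ hardly move. If these are given suitable values at the start, they push the iterates along the ray forever.

We first choose the ray. Assume $M\mathcal S\ne\{0\}$ and take $p\in\operatorname{ri}(M\mathcal S)$. Since $M\mathcal S\subseteq\mathcal K$ is pointed, $p\neq0$. Put $V:=\operatorname{span}(M\mathcal S)$. The function
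$$p'\mapsto\min\{\tfrac12\|u'\|^2+\langle q,u'\rangle\mid u'\in\mathcal S,\ Mu'=p'\}$$
is finite and convex on $M\mathcal S$, so it has a subgradient $c\in V$ at $p$. Let $u$ be the minimizer for $p'=p$. Then $u$ minimizes $\frac12\|u'\|^2+\langle q-M^Tc,u'\rangle$ over the cone $\mathcal S$. Set
$$\bar\phi:=u-c.$$
By Lemma 2.4, $\mathcal S\perp V$. Hence $\langle u,\bar\phi\rangle=\|u\|^2>0$, and the optimality condition for $u$ reads
$$\langle u',q\rangle+\langle u'+Mu',\bar\phi\rangle\ge0\quad\forall u'\in\mathcal S,\qquad\text{with equality for }u'=u.\tag{21}$$

For each $p'\in M\mathcal S$ we have $p-\alpha p'\in\mathcal K$ for small $\alpha>0$. Since the boundary rays of a second-order cone are extreme,
$$h_{[i]}\in\mathbb R\,p_{[i]}\qquad\text{whenever }h\in V\text{ and }p_{[i]}\notin\operatorname{int}\mathcal K^{n_i}.\tag{22}$$

**Lemma 4.1.** *For every $\varepsilon>0$ there are $R$ and $\zeta^0$ with*
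$$R\ge1/\varepsilon,\qquad\|\zeta^0-Ru\|<\varepsilon R,\qquad\|\phi_{\rm FB}(F(\zeta^0),\zeta^0)-\bar\phi\|<\varepsilon.\tag{23}$$

**Proof.** Put $q':=q+\bar\phi-M\bar\phi$. By (21) and Lemma 2.4, $\langle u',q'\rangle\ge0$ on $\mathcal S$ and $\langle u,q'\rangle=0$. For $R\ge1$, the strongly monotone problem
$$a_R\in\mathcal K,\qquad b_R:=Ma_R+q'+a_R/R-u\in\mathcal K,\qquad\langle a_R,b_R\rangle=0$$
has a solution [7, Theorem 2.3.3]. For $u_R:=a_R/R$ we have
$$\|u_R\|^2\le\langle u_R,u-q'\rangle,\qquad 0\le\langle u,b_R\rangle+\langle p,a_R\rangle=\langle u,u_R-u\rangle.$$
So $u_R$ is bounded. As $R\to\infty$, each accumulation point $u'$ lies in $\mathcal S$ and satisfies $\|u'\|^2\le\langle u,u'\rangle$ and $\|u\|^2\le\langle u,u'\rangle$. Thus $u_R\to u$ and $b_R/R\to p$.

Take $\zeta^0:=a_R-\bar\phi$, so that $F(\zeta^0)=b_R-\bar\phi+o(1)$. Since $\phi_{\rm FB}$ is Lipschitz, it remains to show that $\phi_{\rm FB}(b_R-\bar\phi,a_R-\bar\phi)\to\bar\phi$. Put $g:=a_R+b_R$, so that $g/R\to u+p$. Because $a_R\circ b_R=0$, for every $\xi$ we have
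$$\phi_{\rm FB}(b_R-\xi,a_R-\xi)-\xi=\big((g-\xi)^2+\xi^2\big)^{1/2}-(g-\xi).\tag{24}$$
We argue block by block and drop the block index.

If $u+p=0$, then $\bar\phi=0$ by (22), and (24) vanishes at $\xi=\bar\phi$.

If $u+p$ is interior, then $\lambda_1(g-\bar\phi)\to\infty$. At $\xi=\bar\phi$, the right side of (24) equals $L_{z+g-\bar\phi}^{-1}\bar\phi^2$, where $z$ is the square root in (24). This tends to zero.

If $u+p$ is a nonzero boundary point, it is a positive multiple of some $E=\frac12(1,\omega)$ with $\|\omega\|=1$, and (22) gives $\bar\phi=\nu E$ for some $\nu$. The vectors $E_R:=\frac12(1,g_2/\|g_2\|)$ tend to $E$. At $\xi=\nu E_R$ and for large $R$, the right side of (24) is
$$\Big(\sqrt{(\lambda_2(g)-\nu)^2+\nu^2}-(\lambda_2(g)-\nu)\Big)E_R,$$
which tends to zero. Lipschitz continuity allows us to replace $\nu E_R$ by $\bar\phi$. □

Fix $\delta\in(0,\|u\|/2)$ so small that $4\|M\|\delta\le\lambda_1(p_{[i]})$ for each interior block of $p$, and $4\|M\|\delta\le\|(p_{[i]})_2\|$ for each nonzero boundary block. Run the FB method from a point satisfying (23), with $\varepsilon\le\min\{1,\delta\}$, and put $r_j:=R+T_j$. Until the end of the proof of Proposition 4.1, constants do not depend on $\varepsilon$, $R$, $\zeta^0$ or the iteration index. Let $\gamma$ be the exponent in (12) for the ball of radius $2\|u\|$ about the origin.

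**Lemma 4.2.** *Let $\varepsilon$ be sufficiently small, and suppose that*
$$\|\zeta^j-r_ju\|\le\delta r_j\qquad(0\le j\le k).\tag{25}$$
*Then $|\langle h,d^k\rangle|+|\langle h,\phi^k-\phi^0\rangle|\le C\|h\|R^{-\gamma/3}$ for all $h\in V$.*

**Proof.** Put $\Delta_j:=\|\zeta^{j+1}-\zeta^j\|\le Ct_j$. By (14) and comparison with an integral,
$$\sum_j(t_jD_j+\Delta_j^2)\le C,\qquad\sum_jt_jr_j^{-1-\alpha}\le CR^{-\alpha}\quad\text{for }\alpha\in\{\gamma/3,1\}.\tag{26}$$
By (25), $\|b^j/r_j-p\|\le\|M\|\delta+C/R$ for $j\le k$. So Lemma 2.3 applies, with $r=r_j$ and a fixed $B$, to each block where $p_{[i]}\ne0$. The other blocks contribute nothing, by (22).

If $p_{[i]}$ is interior, Lemma 2.3(a) gives $a^j_{[i]}=O(1/r_j)$ and $d^j_{[i]}=O(1/r_j^2)$. Since $\phi^j=a^j-\zeta^j$, (26) shows that this block contributes $O(\|h\|/R)$.

Now let $p_{[i]}$ be a positive multiple of $(1,\bar\omega)$, with $\|\bar\omega\|=1$. Lemma 2.1 gives $\|\phi_{\rm FB}(M\xi,\xi)\|\le C/r_j$ for $\xi=\zeta^j/r_j$. By (12), $b^j/r_j$ is within $Cr_j^{-\gamma}$ of $M\mathcal S$. From here on we drop the block index and write $y^j$ for $\zeta^j_{[i]}$. By (22) and the Lipschitz dependence of $b$ on $\zeta$, the unit vectors $\omega^j:=b_2^j/\|b_2^j\|$ satisfy
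$$\|\omega^j-\bar\omega\|\le Cr_j^{-\gamma}\quad(j\le k),\qquad\|\omega^{j+1}-\omega^j\|\le C\Delta_j/r_j\quad(j<k).\tag{27}$$
Let $\kappa_j:=(y^j)^+$ and $\eta^j:=(y^j)^\perp$, taken with respect to $\omega^j$. By Lemma 2.3(b) and (27),
$$\langle(1,\bar\omega),d^j\rangle=O(r_j^{-\gamma}),\qquad\langle(1,\bar\omega),\phi^j\rangle=-\kappa_j+O(r_j^{-\gamma}).$$
In view of (22), it suffices to prove that $|\kappa_k-\kappa_0|\le CR^{-\gamma/3}$.

For $j<k$ we have the identity
$$\kappa_{j+1}-\kappa_j=t_j(d^j)^++\tfrac12\langle y_2^{j+1},\omega^{j+1}\rangle\|\omega^{j+1}-\omega^j\|^2+\langle\eta^{j+1},\omega^{j+1}-\omega^j\rangle.\tag{28}$$
The first two terms are $O(t_j/r_j^2+\Delta_j^2/r_j)$, so their sum over $j$ is $O(1/R)$.

To treat the third term, note that $\|y^{j+1}\|\le C(1+a_1^j)\le Cr_j$. Hence
$$\|\eta^{j+1}-\eta^j\|\le2\|y^{j+1}\|\|\omega^{j+1}-\omega^j\|+t_j\|(d^j)^\perp\|\le C\min\{\Delta_j,\ t_j(1+a_1^j)/r_j\}.$$
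Every block makes a nonnegative contribution to $D_j$, so the last estimate of Lemma 2.3(b) yields
$$\big(\|\eta^j\|^2+\|\eta^{j+1}-\eta^j\|^2\big)\|\eta^{j+1}-\eta^j\|\le CG_j,\qquad G_j:=t_j/r_j+t_jD_j+\Delta_j^2.\tag{29}$$

We now cut off small values of $\eta$ and sum by parts. For $\ell>0$, the function
$$\chi(\eta,\ell):=\frac{\|\eta\|^2}{\|\eta\|^2+\ell^2}\,\eta$$
satisfies $\|\chi-\eta\|\le\ell/2$, $\|\partial_\eta\chi\|\le3\|\eta\|^2/\ell^2$ and $\|\partial_\ell\chi\|\le1$. Put $\ell_j:=r_j^{-\gamma/3}$ and $\chi^j:=\chi(\eta^j,\ell_j)$. The $\chi^j$ are bounded, and (29) gives
$$\|\chi^{j+1}-\chi^j\|\le C\ell_j^{-2}G_j+\ell_j-\ell_{j+1}.$$
Replacing $\eta^{j+1}$ by $\chi^{j+1}$ in the third term of (28) changes its sum by at most $C\sum\ell_jt_j/r_j\le CR^{-\gamma/3}$. Since $\|\omega^j-\bar\omega\|\le C\ell_j^3$, summation by parts gives
$$\Big|\sum_{j<k}\langle\chi^{j+1},\omega^{j+1}-\omega^j\rangle\Big|\le C\ell_0^3+C\sum_{j<k}\ell_j^3\|\chi^{j+1}-\chi^j\|\le C\ell_0^3+C\sum_{j<k}\ell_jG_j.$$
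By (26), this is at most $CR^{-\gamma/3}$. □

**Proof of Proposition 4.1(b).** We show by induction that (25) holds for every $k$, provided $\varepsilon$ is small. It holds for $k=0$. Assume it for $k$, and let $j\le k$.

From $M^Tu=-p$ and the equality in (21),
$$\langle u+p,\phi^j-\bar\phi\rangle=\langle u,b^j\rangle+\langle p,a^j\rangle\ge\langle u,b^j\rangle\ge0.\tag{30}$$
We have $\bar\phi=(u+p)-(p+c)$, $p+c\in V$ and $\|\phi^j\|\le\|\phi^0\|$. Hence (30), (23) and Lemma 4.2 give
$$\begin{aligned}\|\phi^j-\bar\phi\|^2&=\|\phi^j\|^2-\|\bar\phi\|^2-2\langle\bar\phi,\phi^j-\bar\phi\rangle\\&\le\|\phi^0\|^2-\|\bar\phi\|^2+2\langle p+c,\phi^j-\bar\phi\rangle\le C\varepsilon^{\gamma/3}.\end{aligned}\tag{31}$$
By Lemma 2.2(e), (30) and (31),
$$\langle u,d^j\rangle\ge\langle u,\phi^j\rangle-\langle u,b^j\rangle-C\sqrt{D_j}\ge\|u\|^2-C\big(\varepsilon^{\gamma/6}+\sqrt{D_j}\big).$$
By Lemma 2.2(d), (31) and Lemma 4.2 with $h=c$,
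$$\|d^j\|^2\le\langle u,d^j\rangle+C\big(\varepsilon^{\gamma/6}+\sqrt{D_j}\big).$$
Together these inequalities give $\|d^j-u\|\le C(\varepsilon^{\gamma/12}+D_j^{1/4})$. Hölder's inequality and (26) yield $\sum_{j\le k}t_jD_j^{1/4}\le Cr_{k+1}^{3/4}\le C\varepsilon^{1/4}r_{k+1}$. Therefore
$$\|\zeta^{k+1}-r_{k+1}u\|\le\varepsilon R+\sum_{j\le k}t_j\|d^j-u\|\le C\varepsilon^{\gamma/12}r_{k+1}.$$
For small $\varepsilon$ this is at most $\delta r_{k+1}$, which completes the induction.

Decreasing $\varepsilon$ if necessary, we get $\|\phi^k\|\ge\|\bar\phi\|/2>0$ for all $k$ from (31). Lemma 3.1 gives $r_k\to\infty$, and then (25) gives $\|\zeta^k\|\to\infty$. For the $R$ supplied by Lemma 4.1, the points $\zeta^0$ satisfying (23) form a nonempty open set. □

**Example 4.1.** Let $\mathcal K=\mathcal K^3$, and write $\zeta=(\zeta_1,\zeta_2,\zeta_3)$.

(i) For $M\zeta=(0,\zeta_3,-\zeta_2)$ we have $\mathcal S=\mathbb R_+e$ and $M\mathcal S=\{0\}$. The FB method solves every strictly feasible instance, although $f_{\rm FB}$ has unbounded level sets and $F$ is not cocoercive.

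(ii) For $M\zeta=(\zeta_2,-\zeta_1,\zeta_3)$ and $q=e$, the problem is strictly feasible and has the unique solution $0$. The YF method converges to it from every point, by [4, Proposition 3.1]. Since $(1,1,0)\in\mathcal S\setminus\ker M$, the FB method diverges from a nonempty open set.

**Remark 4.1.** Let $n\ge2$. A monotone affine mapping is cocoercive exactly when $\langle u,Mu\rangle=0$ implies $Mu=0$. If this fails for some $u$, an orthogonal change of variables moves both $u$ and $Mu$ into $\mathcal K$. Thus cocoercivity is precisely the condition under which Proposition 4.1(a) applies to $U^TMU$ for every orthogonal $U$.

We finally return to the penalized algorithm, on the class of problems tested in [4]. For symmetric $M$, the closure of $\mathcal K+M\mathbb R^n$ is the dual cone of $\mathcal K\cap\ker M$. By Moreau's decomposition, $v$ is then the projection of $-q$ onto $\mathcal K\cap\ker M$.

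**Proposition 4.2.** *Let $M$ be symmetric positive semidefinite. Suppose that $\psi_0$ satisfies (5), that $\psi_0'$ is locally Lipschitz, and that $\psi_0(t)\to\infty$ as $t\to\infty$. For every $q$ and every starting point, the YF method satisfies $\phi^k\to v$ and $f_{\rm YF}(\zeta^k)\to\frac12\|v\|^2$. If $v\ne0$, it coincides with the FB method after finitely many iterations, and $\zeta^k/T_k\to v$.*

**Proof.** By parts (i) and (iii) of the proof of [4, Proposition 3.1], which do not use feasibility, the method is well defined and every accumulation point solves (1). If $f_{\rm YF}(\zeta^k)\to0$, then $v=0$ by (17), and we are done. So assume that the limit is positive. Then $\sum t_k^2<\infty$. Put
$$h_k:=\langle x^k,\zeta^k\rangle,\qquad\theta_k:=\psi_0'(h_k),\qquad\alpha_k:=\langle\zeta^k,M\zeta^k\rangle,\qquad\nu_k:=\langle d^k,M\zeta^k\rangle.$$
The $h_k$ are bounded above, so $\theta_k$ and $\theta_kh_k$ are bounded and nonnegative. The $\nu_k$ are bounded by Lemma 2.2(c). Since the merit values stay away from zero, there is $c_0>0$ with
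$$\|\phi^k\|^2+\theta_kh_k\ge c_0\qquad\text{for all }k.\tag{32}$$
Moreover $T_k\to\infty$. Otherwise the bound $\|\tilde d^k\|\le C(1+\|\zeta^k\|)$ would make $\{\zeta^k\}$ bounded, and an accumulation point would solve (1).

Consider $k$ so large that $t_k\theta_k\le1$, and drop the index $k$ on right-hand sides. Since $(x^{k+1},\zeta^{k+1})=(1-t\theta)(x,\zeta)+t(Md+\theta q,d)$, the homogeneity of $\psi_{\rm FB}$ and the Lipschitz continuity of its gradient give
$$f_{\rm FB}(\zeta^{k+1})-f_{\rm FB}(\zeta^k)\le-t\big(\theta\|\phi\|^2+\langle d,Md\rangle+\theta\langle q,d\rangle+D\big)+Ct^2.\tag{33}$$
Put $\pi_k:=\min\{\theta_k\alpha_k,\ 2\sup_j|\nu_j|\}$. Expanding the quadratic function $\langle F(\zeta),\zeta\rangle$, we get
$$\begin{aligned}h_{k+1}-h_k&\le t\big(2\nu+\langle q,d\rangle-\theta h-(1-t\theta)\theta\alpha\big)+Ct^2\\&\le t\big(2\nu+\langle q,d\rangle-\theta h-\pi\big)+Ct^2.\end{aligned}$$
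The last expression is $O(t)$. The function $\psi_0$ is nondecreasing, and $\psi_0'$ is Lipschitz on each half-line $(-\infty,C]$. Hence
$$\psi_0(h_{k+1})-\psi_0(h_k)\le t\theta\big(2\nu+\langle q,d\rangle-\theta h-\pi\big)+Ct^2.$$
Adding (33) and using (32), we obtain
$$f_{\rm YF}(\zeta^{k+1})-f_{\rm YF}(\zeta^k)\le-t(D+c_0\theta+H)+Ct^2,\qquad H:=\langle d,Md\rangle-2\theta\nu+\theta\pi.$$
Here $H\ge0$, because either $H=\langle\tilde d,M\tilde d\rangle$ or $\pi\ge2\nu$. Since $\|Md\|^2\le C\langle d,Md\rangle\le C(H+\theta)$, summation gives
$$\sum_kt_k\big(D_k+\|Md^k\|^2\big)<\infty.$$

From $M\zeta^{k+1}=(1-t\theta)M\zeta+tMd$ and the Cauchy–Schwarz inequality, it follows that $\|M\zeta^k\|=o(\sqrt{T_k})$. Thus $\|x^k\|=o(\sqrt{T_k})$ and $\alpha_k=o(T_k)$.

The numbers $g_k:=h_k-\frac12\alpha_k$ are the values at $\zeta^k$ of a quadratic function with gradient $F$. By Lemma 2.2(c) and (32),
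$$g_{k+1}-g_k\le-c_0t+Ct(1+\|x\|)\sqrt D+Ct^2(1+\alpha).$$
Summing gives $g_k\le-c_0T_k+o(T_k)$, and hence $h_k\to-\infty$.

For large $k$ we therefore have $\tilde d^k=d^k$. At any trial point $\xi=\zeta^k+td^k$ with $0\le t\le1$, we also have $\langle F(\xi),\xi\rangle\le h_k+C<0$. So the penalty affects neither the direction nor the line search from some iteration on, and Proposition 3.2 applies. □

**Remark 4.2.** The assumptions on $\psi_0$ cover the choices $\frac12\max\{0,t\}^2$ and $\frac14\max\{0,t\}^4$ of [4,20]. The test matrices in [4] have the form $M=NN^T$ with $N$ sparse and random. For $\mathcal K=\mathcal K^n$, a zero first row of $N$ together with $q_1<0$ already gives $v\ne0$. Infeasibility is therefore a possible cause of the six runs in [4, Table 3] on which both tested methods reached the iteration limit. We do not have those instances and have not checked this.

## 5. Final remarks

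For strictly feasible monotone affine SOCCPs, the penalty term is needed for global convergence exactly when some solution of the homogeneous problem lies outside $\ker M$. This criterion does not depend on $q$, on the line search parameters, or on a positive rescaling of $F$. For cocoercive problems the unpenalized method always minimizes the merit function, and its residual converges to an infeasibility certificate whenever $\mathcal K$ and $F(\mathbb R^n)$ are a positive distance apart.

Our results concern the line search (13), and do not cover the nonmonotone rule used in the experiments of [4]. We also make no claim that the iterates themselves converge when the solution is not unique. Two questions remain. The first is how the FB method behaves when $M\mathcal S=\{0\}$ but the problem is neither cocoercive nor strictly feasible. The second is whether Proposition 4.1(b) extends to the semidefinite cone, since Lemmas 2.3 and 4.2 use the fact that each block has rank at most two.
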